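# Expressive Power of Graph Neural Networks for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian and Lelarge characterized the functions that Graph Neural Networks (GNN) of a given tensor order can approximate. They also observed that Folklore GNNs (FGNN) do very well on random instances of the Quadratic Assignment Problem (QAP). We ask how well these networks can estimate the optimum in the worst case. On unweighted graphs with $n$ nodes, we prove that every GNN of order $k$, whatever its width and depth, has approximation ratio $\tilde\Omega((n/k)^{1/4})$. For instances with node labels and $N$ assignment variables, we determine the best ratios of the two practical architectures: $\tilde\Theta(N^{1/2})$ for message passing and $\tilde\Theta(N^{1/3})$ for 2-FGNN. A larger constant order achieves $N^{0.293}$, while no order $N^{o(1)}$ beats $N^{1/4-o(1)}$. The upper bounds follow from a general rounding theorem, which also breaks the $N^{1/3}$ barrier for the gap version of satisfiable Max 2-CSP.

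## 1 Introduction

The expressive power of a GNN is usually measured by the pairs of graphs that it separates. Azizian & Lelarge (2021) proved that this measure determines which functions the network approximates. They then chose the QAP to show that separating power matters in practice, and found that 2-FGNN outperforms message passing GNN (MGNN).

Their theorem does not say how much is lost on this task at a given order. Two graphs that a network confuses might have almost the same optimum, or very different ones. This paper quantifies the loss.

**Lower bounds at every order.** We construct two $n$-node graphs $A,A'$ that no GNN of order $k$ separates, together with a subgraph $B$ of $A$. Only a fraction $\tilde O((k/n)^{1/4})$ of the edges of $B$ can be placed in $A'$. Hence even a polylogarithmic approximation of the QAP requires tensors of order $n/\mathrm{polylog}\,n$. We also construct two such graphs that share only a fraction $\tilde O((k/n)^{1/5})$ of their edges under every alignment.

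**Exact exponents for practical architectures.** Nodes often carry labels that the assignment must respect. The size of the problem is then the number $N$ of pairs of nodes that may be matched. The best worst-case ratios are as follows.

| Architecture | Best ratio |
|---|---|
| MGNN | $\tilde\Theta(N^{1/2})$ |
| 2-FGNN | $\tilde\Theta(N^{1/3})$ |
| $k$-FGNN, $k\ge k_0(\varepsilon)$ | between $\tilde\Omega((N/k)^{1/4})$ and $O(N^{1-1/\sqrt2+\varepsilon})$ |

So the matrix multiplication in 2-FGNN improves the guarantee by a polynomial factor. All further orders up to $N^{o(1)}$ can lower the exponent by at most $1/12$.

**Beyond order two.** The exponent $1-1/\sqrt2\approx0.2929$ shows that higher orders do help. Its proof fixes the images of a bounded number of nodes, chosen by how much information they give relative to their cost. We do not close the gap between $1/4$ and $1-1/\sqrt2$.

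**Outline and contribution.** Section 2 reviews earlier work and defines the problem, and Section 3 recalls the architectures. Section 4 states our results for GNNs. Section 5 states the general rounding theorem and its consequence for Max 2-CSP. The longer proofs are in the appendix.

## 2 Related work

Cai, Fürer & Immerman (1992) used linear equations to build non-isomorphic graphs that the Weisfeiler-Lehman (WL) test confuses. O'Donnell et al. (2014) made such pairs differ in a small constant fraction of their edges, at order $\Omega(n)$. Atserias & Dawar (2019) proved constant-factor inapproximability results for counting logic.

For additive error, Dahan et al. (2026) showed that order $O(\varepsilon^{-1}\log n)$ separates graphs at edit distance $\varepsilon n^2$. The preprint arXiv:2612.11574 shows that, at order $o(\log n)$, equivalent graphs can disagree on almost half of all pairs. For the QAP, this gives a ratio of about 2. Our lower bounds have polynomial ratio and polynomial order at once.

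Among general algorithms, Makarychev et al. (2014) achieve ratio $O(\sqrt n)$ for the QAP without labels. The labeled problem contains Max 2-CSP, where the best worst-case ratio we know of is the $O(N^{1/3})$ of Charikar et al. (2011). Our bound for 2-FGNN is an entropic form of their argument.

The exponent $1/4$ is the *log-density threshold* of Bhaskara et al. (2010). Chlamtáč et al. (2017) reach it for Max 2-CSP when the constraint graph is random. Random linear systems give Lasserre gaps with smaller exponents for related problems (Bhaskara et al., 2012; Chlamtáč et al., 2017). Jones et al. (2023) reach the threshold for densest subgraph by a method that does not produce WL-equivalent graphs.

We borrow three techniques:

- the passage from expansion to local consistency (Ben-Sasson & Wigderson, 2001; Schoenebeck, 2008);
- conditioning with an entropy potential (Barak et al., 2011);
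- correlated sampling (Kleinberg & Tardos, 2002).

### 2.1 Notations: labeled graphs

Graphs are finite and simple, and each node has a label. A graph is *unlabeled* if all its nodes carry one default label. We write $e(G)$ for the number of edges and $[t]=\{1,\dots,t\}$. Logarithms are natural unless a base is given. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ or $\log N$.

### 2.2 Definitions: the assignment problem

**Definition 1.** An *instance* is a pair of graphs $\mathcal P=(A,B)$.

- A *candidate* is a pair $(i,a)\in V(B)\times V(A)$ of nodes with equal labels.
- Candidates $(i,a)$ and $(j,a')$ are *adjacent* if $ij\in E(B)$ and $aa'\in E(A)$.
- An *assignment* is a set of candidates, no two of which share a node.

We write $N$ for the number of candidates, and $\mathrm{OPT}(\mathcal P)$ for the largest number of adjacent pairs in an assignment.

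We only consider instances with $\mathrm{OPT}\ge1$. For unlabeled graphs on $n$ nodes,
$$2\,\mathrm{OPT}(A,B)=\max_X\operatorname{trace}(AXBX^\top),$$
where $X$ ranges over permutation matrices. Labels force all but $N$ entries of $X$ to vanish.

When the labels of $B$ are distinct, the problem is Max 2-CSP. The nodes of $B$ are the variables, the nodes of $A$ are their values, and $A$ lists the allowed pairs.

## 3 GNN definitions

We use the invariant architectures of Azizian & Lelarge (2021), with no restriction on width or depth. A *GNN of order 1* is an MGNN. For $k\ge2$, a *GNN of order $k$* is a $k$-FGNN (Maron et al., 2019).

Their separating power is described by a game on two graphs $G,G'$ with equally many nodes. A position is a list of pairs in $V(G)\times V(G')$, initially empty. Each round has three steps:

1. Spoiler keeps at most $k$ pairs.
2. Duplicator chooses a bijection $f:V(G)\to V(G')$.
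3. Spoiler adds a pair $(v,f(v))$.

Duplicator wins if every position is a label-preserving partial isomorphism. We write $G\equiv_kG'$ if she has a winning strategy. This is equivalence under the folklore $k$-WL test (Cai et al., 1992; Hella, 1996). In this language, we need the following result.

**Theorem 2** (Azizian & Lelarge, 2021, Thm. 4). *Let $\mathcal K$ be a finite set of graphs with the same number of nodes. A function $\mathcal K\to\mathbb R$ is a uniform limit of GNNs of order $k$ if and only if it is constant on the classes of $\equiv_k$.*

An instance is given to a network as the disjoint union of $A$ and $B$, with the side and the label as node features. Playing on each side separately shows that $(A,B)\equiv_k(A',B')$ exactly when $A\equiv_kA'$ and $B\equiv_kB'$. Our lower bounds therefore also cover any estimate computed from siamese graph embeddings.

## 4 Theoretical results for GNNs

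### 4.1 From separating power to approximation ratios

A network $g$ has *ratio $R$* on a family of instances if $\mathrm{OPT}/R\le g\le\mathrm{OPT}$ on that family.

**Proposition 3.** *On a finite family of instances with the same number of nodes, the infimum of the ratios of GNNs of order $k$ is*
$$\max_{\mathcal P\equiv_k\mathcal P'}\ \mathrm{OPT}(\mathcal P)/\mathrm{OPT}(\mathcal P').$$

*Proof.* If $g$ has ratio $R$ and $\mathcal P\equiv_k\mathcal P'$, then $\mathrm{OPT}(\mathcal P)/R\le g(\mathcal P)=g(\mathcal P')\le\mathrm{OPT}(\mathcal P')$.

Conversely, let $f(\mathcal P)\ge1$ be the least optimum in the class of $\mathcal P$. Theorem 2 gives a network within $\varepsilon$ of $f-\varepsilon$. Its ratio is at most the displayed maximum divided by $1-2\varepsilon$. ∎

### 4.2 Inapproximability results for GNNs

**Theorem 4.** *Let $n\ge2$ and $1\le k\le n$.*

*(i) There are unlabeled $n$-node graphs $A\equiv_kA'$ and a subgraph $B$ of $A$ such that*
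$$\frac{\mathrm{OPT}(A,B)}{\mathrm{OPT}(A',B)}\ge c\,\frac{(n/k)^{1/4}}{\log^3n}.$$

*(ii) There are unlabeled $n$-node graphs $A\equiv_kA'$ such that*
$$\frac{\mathrm{OPT}(A,A)}{\mathrm{OPT}(A',A)}\ge c\,\frac{(n/k)^{1/5}}{\log^4n}.$$

By Proposition 3, part (i) bounds the ratio of every GNN of order $k$. Part (ii) concerns noiseless graph alignment. A network of order $n^{1-\varepsilon}$ cannot tell a pair of identical graphs from a pair with a polynomially small overlap. The proof is in Appendix B.

### 4.3 Approximation results for GNNs

Let $R_k(N)$ be the supremum of $\mathrm{OPT}(\mathcal P)/\mathrm{OPT}(\mathcal P')$ over instances $\mathcal P\equiv_k\mathcal P'$ with at most $N$ candidates. By Proposition 3, this is the best worst-case ratio of GNNs of order $k$.

**Theorem 5.** *We have*
$$R_1(N)=\tilde\Theta(N^{1/2}),\qquad R_2(N)=\tilde\Theta(N^{1/3}),$$
*and $R_k(N)\ge c\,(N/k)^{1/4}/\log^3N$ for all $k\le N$. For every $\varepsilon>0$, there is $k_0$ such that*
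$$R_k(N)=O_\varepsilon\big(N^{1-1/\sqrt2+\varepsilon}\big)\qquad\text{for all }k\ge k_0.$$

The lower bounds are proved in Appendix B. The upper bounds follow from the next section.

## 5 Rounding local copies

We now state the general result behind the upper bounds.

**Definition 6.** A *$k$-local copy* of a graph $F$ in an instance $\mathcal P$ gives, for each $S\subseteq V(F)$ with $|S|\le k+1$, the law of a random map $\phi$ from $S$ to the candidates. These laws must satisfy:

- **(a)** They are consistent under restriction.
- **(b)** Adjacent nodes are sent to adjacent candidates.
- **(c)** If $|S|\le k$, then for every possible value of $\phi|_S$ and every node $v$ of $A$ or $B$,
$$\sum_{x\in V(F)}\Pr\big(\phi(x)\text{ contains }v\ \big|\ \phi|_S\big)\le1.$$

**Lemma 7.** *If $\mathcal P\equiv_k\mathcal P'$, the graph spanned by any assignment of $\mathcal P$ has a $k$-local copy in $\mathcal P'$.*

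**Theorem 8.** *If $F$ has a $k$-local copy in an instance with $N$ candidates, then*
$$\mathrm{OPT}\ge\frac{c\;e(F)}{N^{\gamma}\log^2N}.$$
*One may take $\gamma=1/2$ for $k\ge1$, $\gamma=1/3$ for $k\ge2$, and $\gamma=1-1/\sqrt2+\varepsilon$ for $k\ge k_0(\varepsilon)$.*

These results are proved in Appendices A and C. Applied to an optimal assignment, they give the upper bounds of Theorem 5. Theorem 8 also has a consequence that does not involve GNNs.

**Corollary 9.** *For every $\varepsilon>0$, a polynomial-time algorithm distinguishes satisfiable Max 2-CSP instances from those in which at most a fraction $N^{-(1-1/\sqrt2)-\varepsilon}$ of the constraints can be satisfied. The constraint graph is arbitrary.*

*Proof.* Let $k=k_0(\varepsilon/2)$. Look for a $k$-local copy of $B$ that sends each variable to one of its own candidates. Condition (c) is then automatic, and conditions (a) and (b) form a linear program of size $N^{O(k)}$.

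The program is feasible when the instance is satisfiable. When it is feasible, Theorem 8 excludes the other case for large $N$. Bounded $N$ is handled by enumeration. ∎

## 6 Conclusion

We quantified what the WL hierarchy is worth for the QAP. The worst-case exponent is $1/2$ for message passing and $1/3$ for 2-FGNN. It decreases further at higher orders, but never falls below $1/4$ at subpolynomial order.

We have not determined the limiting exponent. We expect $1/4$, in line with the result of Chlamtáč et al. (2017) for random constraint graphs. The exact exponent for unlabeled graphs is also open. Finally, our upper bounds for GNNs rest on Theorem 2 and give no bound on network size.

## References

- A. Atserias, A. Dawar. Definable inapproximability: new challenges for duplicator. *J. Logic Comput.*, 2019.
- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
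- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM*, 2001.
- A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities. *STOC*, 2010.
- A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *SODA*, 2012.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- M. Charikar, M. Hajiaghayi, H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 2011.
- E. Chlamtáč, P. Manurangsi, D. Moshkovitz, A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. *SODA*, 2017.
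- A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- *Edit distance and domination within Weisfeiler-Leman classes.* arXiv:2612.11574, 2026.
- L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.
- C. Jones, A. Potechin, G. Rajendran, J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. *STOC*, 2023.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- K. Makarychev, R. Manokaran, M. Sviridenko. Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. *ACM Trans. Algorithms*, 2014.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.
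- G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

---

## A Weisfeiler-Lehman tests and local copies

*Proof of Lemma 7.* Let $G\equiv_kG'$. Consider tuples of length at most $k+1$, each taken in $G$ or in $G'$. Two tuples have the same *type* if Duplicator wins from the position that pairs them. This is an equivalence relation, and it is preserved by reordering and by taking subtuples.

If two tuples of length at most $k$ have the same type, Duplicator's bijection shows that they have equally many one-node extensions of each type.

For $S\subseteq V(G)$ enumerated by $\bar a$, let $\psi$ send $\bar a$ to a uniformly random tuple of $G'$ of the same type. The counting property shows that such a tuple exists and that these laws are consistent.

Suppose $|S|\le k$ and condition on $\psi(\bar a)=\bar a'$. Partition $V(G)$ by the type of $(\bar a,a)$, and $V(G')$ by the type of $(\bar a',a')$. Corresponding classes have equal sizes, and $\psi(a)$ is uniform on the class corresponding to that of $a$. Hence
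$$\sum_{a\in V(G)}\Pr(\psi(a)=a'\mid\psi|_S)=1\qquad\text{for every }a'.$$

Now apply independent maps of this kind to the two coordinates of the candidates in the assignment. They preserve labels and adjacency, which gives (a) and (b). Each node occurs in at most one candidate of the assignment, so the last display gives (c). ∎

## B Proofs of the lower bounds

If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Y\le e^{2\mathbb EY}$. Hence
$$\Pr(Y\ge2\mathbb EY+\tau)\le e^{-\tau}.\tag{1}$$

### B.1 Graphs from linear systems

Let $Q=2^m$ and $q=2^r$. Take a graph $\Gamma$ on $[t]$ and surjective linear maps $L_{uv}:\mathbb F_2^m\to\mathbb F_2^r$, one for each ordered pair $u\ne v$. For $b\in(\mathbb F_2^r)^{E(\Gamma)}$, consider the system
$$L_{uv}x_u+L_{vu}x_v=b_{uv},\qquad uv\in E(\Gamma).\tag{2}$$

The graph $A^b$ has node set $[t]\times\mathbb F_2^m$. It joins $(u,a)$ to $(v,a')$ when $uv\in E(\Gamma)$ and $L_{uv}a+L_{vu}a'=b_{uv}$. We call $\{u\}\times\mathbb F_2^m$ the *fiber* of $u$. The map $u\mapsto(u,0)$ embeds $\Gamma$ in $A^0$.

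In the *labeled version* of $(A^b,\Gamma)$, the node $u$ and its fiber carry the label $u$. This instance has $tQ$ candidates.

**Lemma 10.** *For each $S\subseteq[t]$ with $|S|\le k+1$, let $P_S\subseteq(\mathbb F_2^m)^S$ be a nonempty set of solutions of the equations (2) inside $S$. Suppose that the projection of $P_{S'}$ equals $P_S$ whenever $S\subseteq S'$. Then $A^0\equiv_kA^b$, with or without labels.*

*Proof.* Let $S$ be the set of fibers in the current position. Duplicator maintains $x\in P_S$ such that every pair has the form $((u,a),(u,a+x_u))$. By (2), this is a partial isomorphism.

When Spoiler discards pairs, she restricts $x$. For each $v\in[t]$, she then picks an extension of $x$ in $P_{S\cup\{v\}}$ and translates the fiber of $v$ by $x_v$. This defines a bijection, and every choice of Spoiler preserves the invariant. ∎

### B.2 Orders one and two

Let $k\in\{1,2\}$, and let $\Gamma$ be the complete graph on $\mathbb F_q$. Identify each fiber with the polynomials of degree less than $k$ over $\mathbb F_q$, and put $L_{uv}a=a(v)$.

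By interpolation, a solution on at most $k$ nodes extends to any further node. Lemma 10, with $P_S$ the set of all solutions on $S$, gives $A^0\equiv_kA^b$ for every $b$.

Choose $b$ uniformly. Each of the $q^{kq}$ choices of one node per fiber satisfies the equations independently, each with probability $1/q$. By (1) and a union bound, for some $b$ every choice satisfies $O(q\log q)$ equations.

The labeled versions have $N=q^{k+1}$ candidates, and their optima are $\binom q2$ and $O(q\log q)$. Hence $R_k(N)\ge cN^{1/(k+1)}/\log N$.

### B.3 A random system for every order

Let $q,D$ be powers of two, and set
$$\ell=\lceil\log_2n\rceil,\quad K=2(k+1)\ell,\quad Q=2^{10}qD,\quad t=KqD,\quad\theta=\frac1{qK}.$$
We require $tQ=2^{10}K(qD)^2\le n$, and we pad all graphs to $n$ nodes with isolated nodes.

Theorem 4 is trivial when the claimed ratio is at most 1. Taking $c$ small, we may therefore assume that $n/K$, and the value of $q$ chosen below, exceed any fixed constant.

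Include each edge in $\Gamma$ independently with probability $\theta$. Choose all the $L_{uv}$ independently and uniformly among surjections. Since $\theta t=D$, with probability at least $0.99$,
$$tD/4\le e(\Gamma)\le tD.\tag{3}$$

A linear combination of the equations (2) is a vector $\xi\in(\mathbb F_2^r)^{E(\Gamma)}$. It reads $\langle\partial\xi,x\rangle=\langle\xi,b\rangle$, where
$$(\partial\xi)_u=\sum_vL_{uv}^\top\xi_{uv}.$$
Let $V(\xi)$ be the set of endpoints of the edges $uv$ with $\xi_{uv}\ne0$.

**Lemma 11.** *With probability at least $0.99$, every $\xi\ne0$ with $|V(\xi)|\le K$ satisfies $|\operatorname{supp}\partial\xi|>|V(\xi)|/\ell$.*

*Proof.* We bound the expected number of violations with $|V(\xi)|=v$, where $2\le v\le K$. Put $w=\lfloor v/\ell\rfloor$, so that $Q^w\le2^v$ and $K^w\le2^v$.

There are at most $(et/v)^v2^v$ ways to choose $V(\xi)$ together with $v-w$ of its nodes at which $\partial\xi$ vanishes.

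Since $L_{uv}^\top$ is injective, each of these $v-w$ nodes meets at least two edges of the support of $\xi$. The support therefore has $j\ge v-w/2$ edges. The expected number of vectors $\xi$ on the chosen nodes with so large a support is at most
$$\sum_{j\ge v-w/2}\frac{(\theta qv^2/2)^j}{j!}\le\Big(\frac vK\Big)^{v-w/2}e^{v/2}\le\Big(\frac{\sqrt{2e}\,v}{K}\Big)^v.$$

Fix such a $\xi$. The events $(\partial\xi)_u=0$ involve disjoint families of maps, so they are independent of one another and of $\Gamma$. A nonzero term $L_{uv}^\top\xi_{uv}$ is uniform on the nonzero vectors, so each event has probability at most $2/Q$. All $v-w$ events hold with probability at most $(2/Q)^{v-w}\le(4/Q)^v$.

The product of the three bounds is
$$\Big(\frac{8e\sqrt{2e}\,t}{KQ}\Big)^v\le16^{-v}.$$
The sum over $v\ge2$ is less than $0.01$. ∎

**Lemma 12.** *If the conclusion of Lemma 11 holds, then $A^0\equiv_kA^b$ for every $b$, with or without labels.*

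*Proof.* For $|S|\le k+1$, let
$$\mathcal C_S=\{\xi:\ |V(\xi)|\le K/2,\ \operatorname{supp}\partial\xi\subseteq S\}.$$
A sum $\xi$ of two elements has $|V(\xi)|\le K$. Lemma 11 then gives $|V(\xi)|\le\ell|S|\le K/2$. So $\mathcal C_S$ is a linear space. The same lemma gives $\mathcal C_\emptyset=\{0\}$.

Let $P_S$ consist of the $x\in(\mathbb F_2^m)^S$ with $\langle\partial\xi,x\rangle=\langle\xi,b\rangle$ for all $\xi\in\mathcal C_S$. Then $P_\emptyset$ is nonempty. Every $\xi$ supported on a single edge inside $S$ lies in $\mathcal C_S$, so the elements of $P_S$ solve (2) inside $S$.

Let $S\subseteq S'$. Clearly $P_{S'}$ projects into $P_S$. Extending $x\in P_S$ to $P_{S'}$ means solving a linear system in the coordinates of $S'\setminus S$. A combination of its equations in which all unknowns cancel is an element of $\mathcal C_S$, and $x$ satisfies it. The system is therefore solvable, and Lemma 10 applies. ∎

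### B.4 Proof of Theorem 4(i)

Take $D=q$ as large as possible, so that $q\ge c(n/K)^{1/4}$. Choose $b$ uniformly, and put $A=A^0$, $A'=A^b$, $B=\Gamma$. By (3), $\mathrm{OPT}(A,B)\ge tq/4$. It suffices to prove
$$\mathrm{OPT}(A^b,\Gamma)=O(t\log^2n).$$

Padding nodes contribute nothing, so we consider injections $f:[t]\to[t]\times\mathbb F_2^m$. Write $f(u)=(g(u),a_u)$. The *signature* of a pair $uv$ with $g(u)\ne g(v)$ is
$$\big(\{g(u),g(v)\},\ L_{g(u)g(v)}a_u+L_{g(v)g(u)}a_v\big).$$
There are at most $n^t$ injections and at most $n^2$ signatures.

For a set $J$ of signatures, let $\Pi(f,J)$ be the set of pairs whose signature lies in $J$. This set does not depend on $\Gamma$.

Let $J_f$ consist of the signatures $(e,b_e)$, with $e\in E(\Gamma)$, that belong to at least one edge of $\Gamma$. The edges preserved by $f$ are exactly those of $E(\Gamma)\cap\Pi(f,J_f)$.

For a large constant $C$, the following properties hold together with (3) with probability at least $0.9$.

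1. For all $U,U'\subseteq[t]$, at most $2\theta|U||U'|+C(|U|+|U'|)\log n$ edges of $\Gamma$ join $U$ to $U'$.
2. For all $f$ and $J$, we have $|E(\Gamma)\cap\Pi(f,J)|\le2\theta|\Pi(f,J)|+C(t+|J|)\log n$.
3. For all $f$, we have $|J_f|\le Ct\log n$.

The first two follow from (1), applied to the edges of $\Gamma$, and union bounds. For the third, condition on $\Gamma$ and the maps. Then $|J_f|$ is a sum of independent indicators, one for each $b_e$, with mean at most $e(\Gamma)/q\le t$. Again (1) and a union bound apply.

Fix an outcome that has these properties and satisfies Lemma 11. It remains to bound $|\Pi(f,J_f)|$.

Let $p_w=|g^{-1}(w)|$. A node of $A^b$ has $Q/q=2^{10}q$ neighbors in each adjacent fiber. Since $f$ is injective, an edge $ww'$ of $\Gamma$ with $p_w\le p_{w'}$ contributes at most $p_w\min(2^{10}q,p_{w'})$ pairs.

The set $U_j=\{w:2^j\le p_w<2^{j+1}\}$ has size at most $t2^{-j}$. By property 1, the edges between $U_j$ and $U_{j'}$, for $j\le j'$, contribute at most
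$$\big(2\theta t^22^{-j-j'}+2Ct2^{-j}\log n\big)\,2^{j+1}\min(2^{10}q,2^{j'+1})=O(tq\log n).$$
Summing over $j,j'$ gives $|\Pi(f,J_f)|=O(tq\log^3n)$. As $\theta\le1/(q\ell)$, properties 2 and 3 show that $f$ preserves $O(t\log^2n)$ edges. ∎

Passing to the labeled versions keeps $\mathrm{OPT}(A^0,\Gamma)$ and cannot increase $\mathrm{OPT}(A^b,\Gamma)$. Taking $n=N$ proves the general lower bound of Theorem 5.

### B.5 Proof of Theorem 4(ii)

Take $q=s^2$ and $D=s^3$, with $s$ the largest admissible power of two. Then $q\ge c(n/K)^{1/5}$. Fix $\Gamma$ and the maps so that (3) and Lemma 11 hold. Note that $e(A^0)=e(\Gamma)Q^2/q$.

A *sample* is a list of $s$ points $a_{u,1},\dots,a_{u,s}$ in each fiber. Over an edge $uv$ of $\Gamma$, the index pair $(i,j)$ has *color* $L_{uv}a_{u,i}+L_{vu}a_{v,j}$. The sample is *spread* if each color occurs at most $\Lambda=(2+10\log n)^2$ times over each edge.

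A uniformly random sample is spread with probability at least $1-2n^{-8}$. To see this, fix an edge and a color. The values $L_{uv}a_{u,i}$ and $L_{vu}a_{v,j}$ are independent and uniform. The number of pairs of that color is at most the product of two counts:

- the largest multiplicity of a value among the $L_{uv}a_{u,i}$;
- the number of indices $j$ that occur in some pair of that color.

Each multiplicity has mean $s/q\le1$. Given the points over $u$, the second count is binomial with mean at most $s^2/q=1$. Now apply (1) with $\tau=10\log n$ and a union bound.

Fix a spread sample and any map from its points to the $n$ nodes of $A^0$. Let $Z$ count the index pairs, over edges of $\Gamma$, whose images are adjacent in $A^0$. Let $Y$ count those among them whose color is $b_{uv}$.

For uniform $b$, the variable $Y/\Lambda$ is a sum of independent $[0,1]$-valued variables, and $\mathbb EY=Z/q$. There are at most $n^{2ts}$ samples with maps. By (1), some $b$ therefore satisfies
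$$Y\le2Z/q+\Lambda(2ts\log n+1)\tag{4}$$
for all of them.

Fix this $b$. Suppose that a bijection $\pi$ sends $\eta\,e(A^0)$ edges of $A^b$ to edges of $A^0$. Take a uniformly random sample and map it by $\pi$. Then
$$\mathbb EY=(s/Q)^2\,\eta\,e(A^0)=\eta\,e(\Gamma),\qquad\mathbb EZ\le(s/Q)^2e(A^0)=e(\Gamma).$$
Samples that are not spread contribute at most 1 to $\mathbb EY$, because $Y\le n^2$. Averaging (4) and using (3) gives
$$\eta\le\frac2q+O\Big(\frac{s\log^3n}{D}\Big)=O\Big(\frac{\log^3n}{q}\Big).$$
Take $A=A^0$ and $A'=A^b$. ∎

## C Proof of the rounding theorem

### C.1 States

Fix a $k$-local copy $\phi$ of $F$, with $e(F)\ge1$. We write $H$ for entropy and $I$ for mutual information. Let $(x,x')$ be a uniformly random oriented edge of $F$.

A *state* is a random tuple $y$ of nodes of $F$, jointly distributed with $(x,x')$. Its entries are called *pins*. Its length is fixed and at most $k$, and $x,x',y$ together contain at most $k+1$ distinct nodes.

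Given these nodes, draw $(z,z',w)=\phi(x,x',y)$, and put $W=(y,w)$. We use three facts, together with their mirror images for $x',z'$.

- **(F1)** Given $y$, the tuple $w$ is independent of $(x,x')$.
- **(F2)** The law of $(x,z,W)$ depends only on the law of $(x,y)$.
- **(F3)** $H(z\mid W)\ge H(x\mid y)$.

The first two follow from consistency. For the third, let $\kappa(z\mid x,W)$ be the law of $\phi(x)$ given $\phi(y)=w$. This kernel has row sums 1, and its column sums are at most 1 by (c). By concavity of $-p\log p$, such a kernel cannot decrease entropy.

In particular, $H(x)\le H(z)\le\log N$. Define
$$\alpha=I(x;y\mid x')+I(x';y\mid x),\qquad\beta=I(z;z'\mid W)-I(x;x'\mid y).$$
Informally, $\alpha$ measures the edges lost by splitting $F$ into pieces according to the pins. The term $\beta$ measures the loss from rounding independently within a piece.

### C.2 Rounding a state

**Lemma 13.** *Every state satisfies $\mathrm{OPT}\ge c\,e(F)\,e^{-\alpha-\beta}/\log^2N$.*

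*Proof.* Put
$$r_1(v,y)=\frac{\Pr(y\mid x=v)}{\Pr(y)},\qquad r_2(v,y)=\frac{\Pr(y\mid x'=v)}{\Pr(y)},$$
with value 0 when $v$ is isolated.

*A random assignment.* Take a Poisson process of points $(W,u)$, with $u>0$ and intensity $\Pr(W)\,du$. For each point, each side $\sigma\in\{1,2\}$ and each node $v$ with $r_\sigma(v,y)\ge u$, independently create a *token* with probability $p=1/32$. The token is a candidate drawn from $\kappa(\cdot\mid v,W)$. Keep the tokens that share no node with another token. They form an assignment.

Fix a node $a$ of the instance. By (c), a given point creates on average at most $2p$ tokens containing $a$. The whole process also creates on average at most $2p$ of them. Indeed, consistency gives
$$\sum_W\Pr(W)\,r_\sigma(v,y)\,\kappa(z\mid v,W)\le\Pr(\phi(v)=z),$$
and (c) applies with $S=\emptyset$.

Consider two adjacent tokens created by the same point on opposite sides. By the Mecke formula, the remaining points form an independent copy of the process. So the expected number of other tokens meeting the four nodes of this pair is at most $16p=1/2$. The pair therefore survives with probability at least $1/2$. Hence $\mathrm{OPT}\ge p^2\Sigma/4$, where
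$$\Sigma=\sum_{W,v_1,v_2}\ \sum_{z,z'\text{ adjacent}}\Pr(W)\min\{r_1(v_1,y),r_2(v_2,y)\}\,\kappa(z\mid v_1,W)\,\kappa(z'\mid v_2,W).$$

*An entropy bound on $\Sigma$.* Return to the variables of the state, and put
$$M=\big\lfloor\log\min\{r_1(x,y),r_2(x',y)\}\big\rfloor.$$
Draw $v_1$ from the law of $x$ given $(z,W,M)$. Independently, draw $v_2$ from the law of $x'$ given $(z',W,M)$. Then $r_1(v_1,y)$ and $r_2(v_2,y)$ are both at least $e^M$, and $z,z'$ are adjacent by (b).

The variable $\omega=(W,z,z',v_1,v_2)$ satisfies
$$H(\omega)\ge H(W)+H(z,z'\mid W)+H(x\mid z,W)+H(x'\mid z',W)-2H(M).$$
Gibbs' inequality states that $\log\sum f\ge H(\omega)+\mathbb E\log f(\omega)$. Apply it to the summand of $\Sigma$, and use the identity
$$H(x\mid z,W)-H(z\mid x,W)=H(x\mid y)-H(z\mid W)$$
together with its mirror image. This yields
$$\log\Sigma\ge\mathbb EM+H(x,x'\mid y)-\beta-2H(M).\tag{5}$$

*Estimates on $M$.* Let $r=\Pr(y\mid x,x')/\Pr(y)$, and abbreviate $r_1=r_1(x,y)$ and $r_2=r_2(x',y)$. The means of $\log(r/r_1)$ and $\log(r/r_2)$ sum to $\alpha$. The negative part of each has mean at most $\mathbb E[r_\sigma/r]\le1$. Bounding their maximum by the sum of their positive parts gives
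$$\mathbb EM\ge I(x,x';y)-\alpha-3.$$

Similarly, $\mathbb E|\log r_\sigma|\le\log N+2$. So the integer $M$ satisfies $\mathbb E|M|\le2\log N+5$, and hence $H(M)\le\log\log N+O(1)$.

Since $H(x,x')=\log(2e(F))$, inequality (5) proves the lemma. ∎

Let $\rho$ be the infimum of $\alpha+\beta$ over all states. To prove Theorem 8, it remains to show that $\rho\le\gamma\log N$.

### C.3 Orders one and two

The state $y=x$ and the empty state give, respectively,
$$\rho\le H(x\mid x'),\qquad\rho\le I(z;z')-I(x;x').\tag{6}$$
By (F3) with the pin $x'$, we have $H(z\mid z')\ge H(x\mid x')$. Adding the two bounds gives $2\rho\le H(z)\le\log N$.

For $k\ge2$, let $y$ be a copy of $x'$ that is conditionally independent of $x'$ given $x$. Then
$$\alpha=I(x;y\mid x')\le I(x;x').$$
By (F3) with the pins $(x',y)$, we have $H(z\mid z',W)\ge H(x\mid x',y)$. Therefore
$$\beta\le H(z\mid W)-H(x\mid y)\le H(z\mid z')-H(x\mid x'),$$
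where the last step uses (F2). Adding the resulting bound on $\rho$ to both bounds in (6) gives $3\rho\le H(z)\le\log N$.

### C.4 Higher orders

Put $\nu=\log N$, fix an integer $T\ge2$, and assume $k\ge5T^{2T}+1$. For $1\le j\le T$, set
$$\lambda_j=(1+2\sqrt2)\,\frac{T-j}{T-1},\qquad\delta=\frac{1+2\sqrt2}{T-1},\qquad\epsilon_j=T^{-2(T-j+1)}.$$

**Moves.** A *left move* appends to $y$ a tuple $u$ that is conditionally independent of $x'$ given $(x,y)$. Its length $p$ satisfies $1\le p\le1/\epsilon_1$. We record four decreases caused by the move:

| Symbol | Decrease of |
|---|---|
| $g$ | $H(z\mid W)$ |
| $g'$ | $H(z'\mid W)$ |
| $h$ | $H(x\mid y)$ |
| $h'$ | $H(x'\mid y)$ |

A *right move* is defined by exchanging the two sides, so unprimed symbols always refer to the side of the move.

By the chain rule and conditional independence, a move increases $\alpha$ by $h-h'$ and decreases $I(x;x'\mid y)$ by $h'$. It decreases $I(z;z'\mid W)$ by at most $g'$. So it decreases $\beta$ by at most $g'-h'$.

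**Phases.** Start from the empty state. In phase $j=1,\dots,T$, perform moves satisfying
$$g\ge(1+\lambda_j)h+p\,\epsilon_j\nu\tag{7}$$
until none remains on either side.

The sum $H(z\mid W)+H(z'\mid W)$ lies in $[0,2\nu]$ and never increases. So phase $j$ appends at most $2/\epsilon_j$ pins, and there are at most $4/\epsilon_1$ pins in total. Our assumption on $k$ therefore leaves room for every move considered.

Let $g_j,g_j',h_j,h_j'$ be the totals over phase $j$, and put $d_j=g_j'-h_j'$. Let $\alpha_j,\beta_j$ be the values at the end of that phase, with index 0 for the empty state. Then
$$g_j\ge(1+\lambda_j)h_j,\qquad\alpha_j-\alpha_{j-1}=h_j-h_j',\qquad\beta_{j-1}-\beta_j\le d_j.\tag{8}$$

**Lemma 14.** *We have $\beta_T\le\nu/T^2$. For $j\ge2$, we have $d_j\le\lambda_jh_j'+\zeta_j$, where $\zeta_j\ge0$ and $\sum_j\zeta_j=O(\nu/T)$.*

*Proof.* In the final state, consider appending a copy of $x'$ drawn independently given $(x,y)$. This left move has $g\ge I(z;z'\mid W)$ and $h=I(x;x'\mid y)$. It violates (7) with $\lambda_T=0$, which proves the first claim.

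Now let $j\ge2$. If phase $j$ is empty, take $\zeta_j=0$. Otherwise, let $u$ be the whole tuple appended during that phase. Its length is $p\le2/\epsilon_j\le1/\epsilon_1$.

Return to the state at the end of phase $j-1$, and draw $u$ from its conditional law given $(x,y)$ alone. This is a left move. By (F2), its values $g$ and $h$ are the total decreases of $H(z\mid W)$ and $H(x\mid y)$ during phase $j$. The same construction at $x'$ gives a right move.

Both moves violate (7) with index $j-1$. Adding the two inequalities gives
$$g_j+g_j'\le(1+\lambda_j+\delta)(h_j+h_j')+4\nu/T^2.$$
Subtracting the first inequality of (8) gives the claim with
$$\zeta_j=\delta(h_j+h_j')+4\nu/T^2.$$
Finally, $\sum_j(h_j+h_j')\le H(x)+H(x')\le2\nu$. ∎

**Summing over phases.** Apply (F3) to both sides of the final state. This gives
$$2\nu\ge H(z)+H(z')\ge H(x)+H(x')+\sum_j(g_j-h_j+d_j).$$
By (6) and the symmetry of $(x,x')$,
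$$H(x)+H(x')=2H(x\mid x')+2I(x;x')\ge2\rho+2\sum_jh_j'.$$
Combining these inequalities with (8),
$$2\nu\ge2\rho+\sum_j\Big[\lambda_j(\alpha_j-\alpha_{j-1})+(2+\lambda_j)h_j'+d_j\Big].\tag{9}$$

The value $\lambda_1=1+2\sqrt2$ was chosen so that
$$2+\lambda-\lambda(\lambda_1-\lambda)=(\lambda-\sqrt2)^2\ge0.$$
Since $0\le\lambda_1-\lambda_j\le4$, Lemma 14 gives
$$(2+\lambda_j)h_j'\ge(\lambda_1-\lambda_j)d_j-4\zeta_j.$$
This also holds for $j=1$, with $\zeta_1=0$.

Using $d_j\ge\beta_{j-1}-\beta_j$, the sum in (9) is therefore at least
$$\sum_{j=1}^T\Big[\lambda_j(\alpha_j-\alpha_{j-1})+(1+\lambda_1-\lambda_j)(\beta_{j-1}-\beta_j)\Big]-O(\nu/T).$$
Summation by parts, with $\alpha_0=0$ and $\lambda_T=0$, turns this expression into
$$\beta_0+\delta\sum_{j=1}^{T-1}(\alpha_j+\beta_j)-(1+\lambda_1)\beta_T-O(\nu/T).$$

Each $\alpha_j+\beta_j$ is at least $\rho$, including for $j=0$. Also $\delta(T-1)=\lambda_1$ and $\beta_T\le\nu/T^2$. Hence
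$$2\nu\ge(3+\lambda_1)\rho-O(\nu/T)=(4+2\sqrt2)\rho-O(\nu/T),$$
that is,
$$\rho\le\Big(1-\frac1{\sqrt2}+O(1/T)\Big)\log N.$$
Choosing $T$ large in terms of $\varepsilon$ and applying Lemma 13 completes the proof of Theorem 8. ∎
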